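\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\dd}{\mathrm{d}}

\title{Linear variational autoencoders need not recover the data subspace:\\ the limits of the implicit bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Wipf (2019) conjectured that a variational autoencoder (VAE) trained on low-dimensional data learns a generator supported on the data manifold. Koehler, Mehta, Zhou and Risteski (2022) proved an exponential decay bound for gradient flow on linear VAEs and concluded that the conjecture holds in the linear case. We show that this conclusion fails for the flow they analyzed. Their bound is correct, but the flow can end before the bound takes effect. From a standard random initialization, when the ambient dimension $d$ is large compared with the latent dimension $r$, the loss tends to $-\infty$ in finite time and the decoder converges to a matrix of full rank $r$. We characterize the parameterizations of the variances under which such failures occur. Training log-variances excludes them, but at an exponential price: gradient descent with any step sizes below the stability threshold needs $\exp((1/4-o(1))\,d/r)$ iterations to remove even one superfluous dimension.
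\end{abstract}

\section{Introduction}

When a VAE with a learned decoder variance is fitted to data on a low-dimensional manifold, its loss is unbounded below. \citet{dai2019} argued that training then sends the variance to zero and returns a generator supported on the manifold. \citet{koehler2022} showed that divergence of the loss does not imply this, since generators with too large a support also reach $-\infty$. For linear VAEs they proved that, as long as the gradient flow exists and stays bounded, the part of the decoder outside the data subspace decays exponentially. They inferred that a convergent trajectory whose loss tends to $-\infty$ has the correct support. The failures of training that they found were nonlinear and experimental.

We ask how much this implicit bias can shrink the decoder in total, and prove the following.
\begin{itemize}[leftmargin=*]
\item For their {\bf gradient flow}, every decoder permitted by the landscape is approximated by limits of the flow, and a standard random initialization leads to the wrong support with high probability when $d/r$ is large. So the conjecture already fails for linear VAEs.
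\item The outcome depends on the {\bf parameterization of the variances}, through the convergence or divergence of an explicit integral.
\item For {\bf gradient descent on log-variances} with stable step sizes, the squared singular values of the decoder start near $d/r$ and lose at most about $4\log n$ in $n$ steps. The constant $4$ is optimal.
\end{itemize}

\paragraph{Organization:} Section~\ref{s:results} states the results informally. Section~\ref{s:landscape} treats the flow near asymptotic minima, and Section~\ref{s:bias} treats random initialization.

\section{Setup}

\paragraph{Data distribution:} The data are $x=Az\in\mathbb R^d$ with $z$ standard Gaussian. The subspace $W=\Span A$ has dimension $k$, with $1\le k<d$. Write $AA^T=JSJ^T$, where $J\in\mathbb R^{d\times k}$ has orthonormal columns and $S$ is positive diagonal.

\paragraph{Parameterization of the trained model:} The latent dimension is $r>k$. The decoder is $N(Uz,sI_d)$ and the encoder is $N(Vx,D)$, with $D=\diag(D_1,\dots,D_r)$. In the notation of \citet{koehler2022}, $(U,V,D,s)=(\tilde A,\tilde B,\tilde D,\tilde\epsilon^2)$. Let $u_i$ be the columns of $U$, let $\|\cdot\|$ be the operator norm, and put
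\[
G=U^TU,\qquad Z=VJ,\qquad E=J-UZ,\qquad R=\|ES^{1/2}\|_F^2,\qquad \tilde R=R+\sum_iD_i\|u_i\|^2 .
\]
Thus $R=\|A-UVA\|_F^2$, and $\tilde R$ is the expected reconstruction error. The VAE loss is
\begin{equation}\label{e:loss}
L=\frac{\tilde R}{2s}+\frac12\|VA\|_F^2+\frac d2\log s+\frac12\sum_i(D_i-\log D_i).
\end{equation}
The simplified loss $L_1=\min_DL$ is obtained by setting $D_i=s/(s+\|u_i\|^2)$.

\paragraph{Training dynamics:} A variance is trained through a parameter $\alpha$, as $p(\alpha)$, where $p$ is a smooth bijection from an open interval onto $(0,\infty)$ with $p'>0$. The \emph{potential} of $p$ is the decreasing function
\[
x\mapsto\int_x^1\frac{2y\,\dd y}{p'(p^{-1}(y))^2}.
\]
Training the variance, the standard deviation or the log-variance gives the potentials $1-x^2$, $(1-x)/2$ and $2\log(1/x)$. We write $\varphi$ for the potential of $s$ and $\psi$ for the common potential of the $D_i$. We assume that both are at most $2\log(1/x)$ on $(0,1]$, as in these examples.

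A \emph{gradient flow} is the flow on $L$ or on $L_1$ in $U$, $V$ and the variance parameters, on its maximal interval $[0,T)$. For $L_1$ we set $\psi\equiv0$. With $a=\varphi(s)$ and $b_i=\psi(D_i)$, differentiating \eqref{e:loss} gives in both cases
\begin{equation}\label{e:flow}
s\dot U=ESZ^T-UD,\quad s\dot Z=(U^TE-sZ)S,\quad s\dot a=ds-\tilde R,\quad s\dot b_i=D_i(\|u_i\|^2+s)-s,
\end{equation}
and $\dot V=\dot ZJ^T$. The flow of \citet{koehler2022}, which we call the \emph{$\epsilon$-flow}, is the flow on $L_1$ with $s=\epsilon^2$.

\emph{Gradient descent} always refers to the loss $L$ in the variables $\Theta=(U,V,\log s,(\log D_i)_i)$, with step sizes $\eta_n>0$. We start from $s=1$ and, if $D$ is trained, from $D=I$, unless stated otherwise. In the \emph{fan-in initialization} \citep{lecun1998}, the entries of $U$ and $V$ are independent with laws $N(0,1/r)$ and $N(0,1/d)$.

\section{Our Results}\label{s:results}

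\paragraph{Landscape analysis: the flow does not select among the minima.} Let $\mathcal U$ be the set of decoders whose span contains $W$ and which have fewer than $d$ nonzero columns. By Theorem~3 of \citet{koehler2022}, these are exactly the limiting decoders of convergent sequences with $L\to-\infty$. Their Theorem~5 says that if $\|u_i\|^2+s\le K$ for all $i$ along the $\epsilon$-flow, then
\begin{equation}\label{e:kmzr}
\|(I-JJ^T)U(t)\|_F^2\le e^{-t/K}\,\|(I-JJ^T)U(0)\|_F^2\qquad(t<T).
\end{equation}
To deduce support recovery from \eqref{e:kmzr} one needs $T=\infty$. But the term $d\log\epsilon$ in the loss can drive $\epsilon^2$ to zero at a constant speed.

\begin{theorem}[Informal version of Theorem~\ref{t:stable}]
For every $U^\circ\in\mathcal U$ and $\delta>0$, there is a nonempty open set of initializations from which the $\epsilon$-flow converges, with loss tending to $-\infty$, to a decoder within $\delta$ of $U^\circ$.
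\end{theorem}

So when $d\ge k+2$, no improvement of \eqref{e:kmzr} can guarantee a total contraction by any fixed factor below~$1$.

\paragraph{Gradient flow from a random start: the support is wrong.} These open sets might be atypical. The next result shows that failure is the typical outcome in high dimension. Here and in Theorem~\ref{t:gd-inf}, the eigenvalues of $S$ lie between fixed positive constants, $r\ge2k$, and $q=d/r$ exceeds a large constant. Both statements hold with probability $1-6e^{-r/200}$ over the fan-in initialization. Lemma~\ref{l:gauss} also covers every $r>k$ and every confidence level.

\begin{theorem}[Informal version of Theorem~\ref{t:flow}]
The $\epsilon$-flow has $T=O(\log q)$, its loss tends to $-\infty$, and its decoder converges to a matrix with $r$ singular values equal to $\sqrt q\pm O(1)$. The same holds for every gradient flow with $\varphi(0^+)+\psi(0^+)<\infty$. If this sum is infinite, every convergent trajectory whose loss tends to $-\infty$ has the correct support.
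\end{theorem}

The factor in \eqref{e:kmzr} therefore never drops below $1-O(q^{-1}\log q)$. The limiting generator reconstructs the data perfectly, yet about a fraction $1-k/r$ of its variance is orthogonal to $W$.

\paragraph{Gradient descent on log-variances: the bias is exponentially slow.} Log-variances have unbounded potential, so they appear to repair the argument. However, the variances must become exponentially small before the decoder shrinks appreciably, and the curvature of the loss grows accordingly.

\begin{theorem}[Informal version of Theorem~\ref{t:gd}]\label{t:gd-inf}
Run gradient descent with any step sizes $\eta_n\le1.99/\lambda_{\max}(\nabla^2L(\Theta_n))$. For $1\le n\le e^{0.249q}$, the smallest singular value of the decoder satisfies
\[
\sigma_r^2(U_n)\ge q-4\log n-O(\sqrt q).
\]
For $\eta_n=1/\lambda_{\max}(\nabla^2L(\Theta_n))$ this is an equality up to $O(\sqrt q+\log d)$.
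\end{theorem}

The constants $1.99$ and $0.249$ can be taken arbitrarily close to $2$ and $1/4$. Both results on random initialization follow from a \emph{balance law} (Theorem~\ref{t:balance}), which determines the Gram matrix of the decoder from the current variances:
\[
U^TU\approx qI-2\diag\big(\psi(D_i)+\varphi(s)/d\big).
\]

These two results use the fan-in scale, and we have not optimized how large $q$ must be. They do not cover much smaller initializations, stochastic or coordinatewise adaptive methods, steps beyond the stability threshold, or clipped variances. In particular they do not conflict with the linear simulations of \citet{koehler2022}, where $d\le r$.

\subsection{Related work}

\paragraph{VAEs and linear autoencoders.} The closest work is \citet{koehler2022}, whose model we use. The positive half of Theorem~\ref{t:flow} adapts their gradient correlation argument. \citet{lucas2019}, \citet{wang2022}, \citet{zheng2022} and \citet{wipf2023} describe minima of VAE losses, and \citet{dai2021} argue that unbounded gradients are needed to learn minimal representations. These works concern the loss rather than training trajectories. \citet{ichikawa2024} derive the high-dimensional dynamics of a linear VAE on noisy data and study superfluous latent variables. For linear autoencoders, \citet{bao2020} explain slow rotation within the principal subspace by polynomial lower bounds on a condition number, and \citet{golikov2026} show that large initializations can trap a weight-tied model at suboptimal points. The flow in our results does reach an asymptotic global minimum, and the obstruction comes from the learned variances. We know of no earlier proof that linear VAE training misses the support from a random start, or that it needs exponentially many steps.

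\paragraph{Implicit regularization.} Our potentials are an instance of the correspondence between reparameterization and mirror descent \citep{li2022}. The balance law is a relative of the conservation laws of linear networks \citep{saxe2014,du2018}, in which the variances take part. Lemma~\ref{l:align} perturbs the Riccati equation of Oja's subspace flow \citep{yan1994}. For the role of the threshold $2/\lambda_{\max}$ in training, see \citet{cohen2021}.

\section{VAE Landscape Analysis: Stability of the Minima}\label{s:landscape}

We first record that a bounded trajectory can stop only by reaching loss $-\infty$. The proof is in Appendix~\ref{a:four}.

\begin{lemma}\label{l:finite}
Consider the $\epsilon$-flow, or any gradient flow with $r<d$, from any initialization. If $T<\infty$ and $U,V,s$ are bounded on $[0,T)$, then $L\to-\infty$. Along any trajectory, $L\to-\infty$ implies $s\to0$ and $\tilde R\to0$.
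\end{lemma}

\begin{theorem}\label{t:stable}
Let $U^\circ\in\mathcal U$, and let $\mathcal I$ index its zero columns. Let $V^\circ$ satisfy $U^\circ V^\circ A=A$ and have zero rows on $\mathcal I$; the pseudoinverse of $U^\circ$ is one choice. For every $\delta>0$ there is $\delta'>0$ with the following property. If
\[
\|U(0)-U^\circ\|_F+\|V(0)-V^\circ\|_F+s(0)<\delta',
\]
then the $\epsilon$-flow has $T\le\delta$ and $L_1\to-\infty$, and $(U,V)$ converges to a point within $\delta$ of $(U^\circ,V^\circ)$.
\end{theorem}

\begin{proof}
We may assume that $\delta$ is small and $\delta'<\delta$. Constants $c,C>0$ depend only on $A,U^\circ,V^\circ$. We work up to the first time at which $\|U-U^\circ\|_F+\|V-V^\circ\|_F=\delta$. Put
\[
\Lambda=D/s=\diag\big((\|u_i\|^2+s)^{-1}\big),\qquad x=\sqrt R/s,\qquad y=\sum_{i\in\mathcal I}\Lambda_{ii}\|u_i\| .
\]
Since $U^\circ V^\circ J=J$, we have $\sigma_k(Z)\ge c$ and $\sqrt R\le C\delta$. For $i\notin\mathcal I$ we have $\Lambda_{ii}\|u_i\|\le C$. For $i\in\mathcal I$, both $u_i$ and row $i$ of $Z$ have norm at most $\delta$. By \eqref{e:flow},
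\[
\tfrac12\dot R=-s^{-1}\big(\|ESZ^T\|_F^2+\|U^TES\|_F^2\big)+\langle ES,\,U\Lambda Z+UZS\rangle .
\]
Hence, almost everywhere,
\[
\frac{\dd}{\dd t}\sqrt R\le-cx+C\delta y+C,\qquad \frac{\dd}{\dd t}\sum_{i\in\mathcal I}\|u_i\|\le-y+C\delta x .
\]
Both differentiated quantities are nonnegative and start below $C\delta'$. Adding and integrating gives, for small $\delta$,
\begin{equation}\label{e:xy}
\int_0^t(x+y)\le C(\delta'+t).
\end{equation}
At most $d-1$ indices lie outside $\mathcal I$, so
\[
\tfrac12\dot s=R/s+\sum_i\Lambda_{ii}\|u_i\|^2-d\le C\delta(x+y)-1 .
\]
Integrating and using \eqref{e:xy} gives $t+s(t)\le C\delta'$, again for small $\delta$. The speed of $(U,V)$ is at most $C(x+y+1)$, so its path has length at most $C\delta'$. If $(C+1)\delta'<\delta$, the distance $\delta$ is never reached, $T\le\delta$, and $(U,V)$ converges. Lemma~\ref{l:finite} completes the proof.
\end{proof}

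If $d\ge k+2$, then $\mathcal U$ contains decoders of rank greater than $k$, and all nearby matrices also have rank greater than $k$. If $d=k+1$, every member of $\mathcal U$ has span $W$. Thus the $\epsilon$-flow guarantees the correct support only when the landscape already does.

\section{Implicit Bias from Random Initialization}\label{s:bias}

Let $M\ge6$. We call an instance \emph{$(M,q)$-regular} if the eigenvalues of $S$ and the $k$ singular values of $J^TU(0)$ lie in $[1/M,M]$, and
\[
q\le Md/r,\qquad\|G(0)-qI\|\le M\sqrt q,\qquad\|Z(0)\|\le M/\sqrt q .
\]
A step of gradient descent is \emph{stable} if $\eta_n\lambda_{\max}(\nabla^2L(\Theta_n))\le2-1/M$. Randomness enters only through the next lemma, proved in Appendix~\ref{a:five}.

\begin{lemma}\label{l:gauss}
Let $d\ge r$ and let the eigenvalues of $S$ lie in $[1/M,M]$. If $r\ge2k$, the fan-in initialization is $(M,d/r)$-regular with probability at least $1-6e^{-r/200}$. For any $r>k$ and $\delta\in(0,1)$, it is so with probability at least $1-\delta$ if $M\ge Cr^2/\delta$, where $C$ is absolute.
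\end{lemma}

We write $x\lesssim y$ if $x\le M^Cy$ for an absolute constant $C$, and $O_M(y)$ for a quantity of norm $\lesssim y$. Throughout this section, unless stated otherwise, \emph{the instance is $(M,q)$-regular and $q\ge M^{C_0}$}, where $C_0$ is a sufficiently large absolute constant. In particular $r<d$.

\begin{theorem}[Gradient flow]\label{t:flow}
\leavevmode
\begin{enumerate}
\item If $\varphi(0^+),\psi(0^+)\le M$, then $T\lesssim\log q$, $L\to-\infty$ and $s\to0$. Moreover $(U,V)$ converges to a limit with $UVA=A$ and $U^TU=qI+O_M(\sqrt q)$. Its span has dimension $r>k$.
\item If $\varphi(0^+)+\psi(0^+)=\infty$, then for any instance and initialization, regular or not, a trajectory on which $(U,V)$ converges and $L\to-\infty$ has limiting span $W$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Gradient descent]\label{t:gd}
Let $1\le n\le e^{(1/4-1/M)q}$. After any $n$ stable steps,
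\[
\sigma_r^2(U_n)\ge q-4\log n-O_M(\sqrt q).
\]
If every step has $\eta_j=1/\lambda_{\max}(\nabla^2L(\Theta_j))$, then also $\sigma_1^2(U_n)\le q-4\log n+O_M(\sqrt q+\log d)$.
\end{theorem}

Both rest on the following statement. For gradient descent, $t$ is the sum of the step sizes so far.

\begin{theorem}[Balance law]\label{t:balance}
Consider a gradient flow, or gradient descent with stable steps. Let $m_i=\psi(D_i)+\varphi(s)/d$. As long as $\max_im_i$ has not exceeded $(1/2-1/M)q$,
\[
G=qI-2\diag(m_i)+O_M(\sqrt q),\qquad t=\varphi(s)/d+O_M(\log q).
\]
\end{theorem}

The main task is to bound the accumulated reconstruction error, since this is what keeps $s$ large and gives the bias time to act. The decoder starts almost orthogonal to $W$, so a local argument does not suffice. We show that the encoder tracks the pseudoinverse of the decoder, and that the span of the decoder then turns quickly towards $W$.

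\paragraph{A common clock.} For flows, let $\tau=\int\dd t/s$. For gradient descent, let step $n$ take $\tau$-time $h_n=\eta_n/s_n$, and interpolate $U,V,a,b_i,t$ linearly between iterates. Other quantities are defined from these as before. An underline denotes the value at the most recent iterate, and $\ell=\tau-\ul\tau$. For flows, underlines have no effect and $\ell=0$. With primes denoting $\dd/\dd\tau$, in all cases
\begin{equation}\label{e:tau}
\begin{gathered}
U'=\ul ES\ul Z^T-\ul U\,\ul D,\qquad Z'=(\ul U^T\ul E-\ul s\,\ul Z)S,\\
t'=\ul s,\qquad a'=d\,\ul s-\ul{\tilde R},\qquad b_i'=\ul D_i(\|\ul u_i\|^2+\ul s)-\ul s .
\end{gathered}
\end{equation}
The Hessian of $L$ has diagonal blocks $G\otimes AA^T/s$ for $V$, $\tilde R/(2s)$ for $\log s$, and $D_i(\|u_i\|^2+s)/(2s)$ for $\log D_i$. So at the start of a stable step,
\begin{equation}\label{e:step}
h\|G\|\|S\|\le2-1/M,\qquad h\tilde R\le4,\qquad hD_i(\|u_i\|^2+s)\le4 .
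\end{equation}

Let $w_i(\tau)=\int_0^\tau\ul D_i\|\ul u_i\|^2$. We call a finite interval $[0,\bar\tau]$ \emph{good} if on it $\max_im_i\le(1/2-1/M)q$ and
\begin{equation}\label{e:good}
\|G-qI+2\diag(w_i)\|\le q^{2/3},\qquad\max_i|w_i-m_i|\le q^{2/3},\qquad\|E\|\le\sqrt q .
\end{equation}
On a good interval we have
\[
(q/M)I\preceq G\preceq2qI,\qquad 0\le w_i\le q,\qquad h\le2M^2/q .
\]
Lemmas~\ref{l:var}--\ref{l:align} are stated on a good interval. Integrals are in $\tau$ and start at $0$, and all bounds are independent of $\bar\tau$.

\paragraph{The variances.}
\begin{lemma}\label{l:var}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $s\le15M^2$ and $D\preceq I$.
\item $w_i=b_i+t+O_M(1)$, $\;t\lesssim q$, and $\int\|\ul D\|\lesssim1$.
\item $m_i\le(2+q^{-1/2})\log(1+12q\tau)$. In particular, $\|G-qI\|\le5q^{2/3}$ for $\tau\le q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\tilde R\le kMq+2rq\le2M^2d$. So $s$ can increase only from a value below $2M^2$, and by \eqref{e:step} one step multiplies it by at most $e^2$. This bounds $s$, and gives $\eta=hs\le q^{-1/2}$. In a flow, $D_i$ cannot rise above $1$. In gradient descent, a step from $D_i\le1$ ends with a log-variance of at most $\log D_i+(1-D_i)\le0$.

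(ii) By \eqref{e:tau}, $w_i=b_i+t-\int\ul s\,\ul D_i$, and $\int\ul D_i\le Mw_i/q\le M$. This proves the first claim. Since $b_i\ge0$, it follows that $t,b_i\lesssim q$. Let $g=q/(2M)$ and $\beta=\min_ib_i$. We claim that
\[
g\int_0^{\ul\tau}\|\ul D\|\le\ul\beta+\ul t .
\]
For the flow on $L_1$, this holds because $g\|D\|\le s$. For the flow on $L$, the smallest $b_i$ belongs to the largest $D_i$, so $\beta'\ge g\|D\|-s$ almost everywhere. For gradient descent, the new value of $b_i$ is at least $-2\log D_i+hgD_i-\eta$. This expression decreases in $D_i$ on $(0,2/(hg)]$, which contains every $D_i$ by \eqref{e:step}. So a step increases $\beta$ by at least $hg\|D\|-\eta$. The claim follows, and an unfinished step adds at most $1$ to $\int\|\ul D\|$.

(iii) The assumption on $\psi$ gives $b_i'\le3q\ul D_i\le3qe^{-\ul b_i/2}$, and \eqref{e:step} gives $b_i-\ul b_i\le4$. Hence $(e^{b_i/2})'\le12q$. Next let $x=\sqrt q\,a/d$, and note that $\sqrt q/d\le1/2$. We have $\ul s\le15M^2e^{-\ul x}$, by the assumption on $\varphi$ if $\ul s\le1$ and by (i) otherwise. Also $x'\le\sqrt q\,\ul s$, so $x-\ul x\le1$. Hence $(e^x)'\le15eM^2\sqrt q\le12q$. Integrating both inequalities bounds $m_i=b_i+x/\sqrt q$. The last claim follows from \eqref{e:good}.
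\end{proof}

\paragraph{The encoder follows the decoder.} Define
\[
U^+=G^{-1}U^T,\qquad P=UU^+,\qquad Z_*=U^+J,\qquad F=Z-Z_*,\qquad\rho=q/(4M^3).
\]
Then $\|Z_*\|\le\|U^+\|\lesssim q^{-1/2}$, and
\begin{equation}\label{e:EF}
U^TE=-GF,\qquad E=(I-P)J-UF .
\end{equation}
We need an operator norm estimate for a damped linear equation, proved in Appendix~\ref{a:five}.

\begin{lemma}\label{l:duhamel}
If $F'=-\ul G\,\ul FS+f$, then
\[
\|F(\tau)\|+\|\ul F(\tau)\|\lesssim e^{-\rho\tau}\|F(0)\|+\int_0^\tau e^{-\rho(\tau-\xi)}\|f(\xi)\|\,\dd\xi .
\]
\end{lemma}

\begin{lemma}\label{l:track}
We have $\|Z\|+\|Z_*'\|\lesssim q^{-1/2}$, $\|E\|\lesssim1$, and
\[
\|\ul F\|\lesssim q^{-1/2}e^{-\rho\tau}+q^{-3/2},\qquad\int\|\ul F\|\lesssim q^{-1/2}+q^{-5/2}\int\|\ul E\| .
\]
\end{lemma}

\begin{proof}
From $(U^+)'=-U^+U'U^++G^{-1}U'^T(I-P)$ we get
\[
\|Z_*'\|\lesssim q^{-1}\|U'\|\lesssim q^{-1}\|\ul E\|\|\ul Z\|+q^{-1/2}\|\ul D\| .
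\]
By \eqref{e:tau} and \eqref{e:EF}, Lemma~\ref{l:duhamel} applies with $f=-\ul s\,\ul ZS-Z_*'$, and
\begin{equation}\label{e:f}
\|f\|\lesssim(\ul s+q^{-1}\|\ul E\|)\|\ul Z\|+q^{-1/2}\|\ul D\|\lesssim\|\ul F\|+q^{-1/2}.
\end{equation}
Since $\|F(0)\|\lesssim q^{-1/2}$, we obtain $\sup\|F\|\lesssim q^{-1/2}+q^{-1}\sup\|F\|$, and so $\sup\|F\|\lesssim q^{-1/2}$. This bounds $Z$, $E$ and $Z_*'$. It also gives $\|f\|\lesssim q^{-1/2}$, and Lemma~\ref{l:duhamel} then gives the pointwise bound on $\ul F$. Finally, integrate Lemma~\ref{l:duhamel} and use the first inequality in \eqref{e:f}:
\[
\int\|\ul F\|\lesssim q^{-3/2}\Big(1+t+\int\|\ul D\|+q^{-1}\int\|\ul E\|\Big).
\]
Lemma~\ref{l:var}(ii) finishes the proof.
\end{proof}

\paragraph{The span of the decoder turns towards the data.}
\begin{lemma}\label{l:align}
We have $\int\|\ul E\|\lesssim q\log q$ and $\int\|\ul F\|\lesssim q^{-1/2}$.
\end{lemma}

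\begin{proof}
We follow $N=J^TPJ=Z_*^TGZ_*$, which satisfies $0\preceq N\preceq I$ and $\|(I-P)J\|^2=\|I-N\|$.

\emph{Step 1: an equation for $N$.} Let $Q=\ul ZS\ul Z^T+\ul D$, so that $\ell\|Q\|\lesssim1/q$. Substituting $\ul U=U-\ell U'$ in $U'=JS\ul Z^T-\ul UQ$ gives $U'=(JS\ul Z^T-UQ)(I-\ell Q)^{-1}$. Therefore
\[
(I-P)U'=(I-P)JS\hat Z^T,\qquad\text{where }\hat Z=(I-\ell Q)^{-1}\ul Z .
\]
Since $P'$ is the sum of $(I-P)U'U^+$ and its transpose,
\begin{equation}\label{e:N}
N'=(I-N)S\,\Xi+\Xi^TS(I-N),\qquad\Xi=\hat Z^TZ_* .
\end{equation}
Writing $\hat Z-Z_*=(\hat Z-\ul Z)+\ul F+(\ul Z_*-Z_*)$ and using Lemma~\ref{l:track},
\begin{equation}\label{e:hat}
\|\hat Z-Z_*\|\lesssim q^{-1/2}e^{-\rho\tau}+q^{-3/2}.
\end{equation}

\emph{Step 2: growth up to time $\tau_*=Mq\log q$.} The coordinates of $N$ grow at different exponential rates, so we normalize them separately. Let $\nu=\lambda_{\min}(N(0))\ge1/(2M^2q)$, and let $B$ be diagonal with
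\[
B_{jj}=\big(1+(\nu^{-1}-1)e^{-2S_{jj}\tau/q}\big)^{-1},\qquad\text{so that}\quad qB'=2SB(I-B),\quad\nu I\preceq B\preceq I .
\]
Put $H=B^{-1/2}NB^{-1/2}$. Regularity gives $I\preceq H(0)\preceq2M^5I$. By \eqref{e:N},
\begin{equation}\label{e:H}
qH'=SBH+HSB-2HSBH+\Gamma+\Gamma^T,
\end{equation}
where
\[
\Gamma=(I-HB)SB^{-1/2}\Delta B^{-1/2},\qquad\Delta=q\Xi-N=q(\hat Z-Z_*)^TZ_*+Z_*^T(qI-G)Z_* .
\]
We have $\|Z_*B^{-1/2}\|^2\le M\|H\|/q$ and $\|B^{-1/2}\|\lesssim\sqrt q$. So while $\tau\le\tau_*$ and $\|H\|\le3M^5$, \eqref{e:hat} and Lemma~\ref{l:var}(iii) give
\[
\|\Gamma\|\lesssim\sqrt q\,e^{-\rho\tau}+q^{-1/3},\qquad\text{and hence}\qquad\frac2q\int\|\Gamma\|\le q^{-1/4}.
\]
If $v$ is a unit eigenvector of $H$ with eigenvalue $\lambda\ge0$, the first three terms of \eqref{e:H} contribute $2\lambda(1-\lambda)v^TSBv$ to $qv^TH'v$. They thus move each extreme eigenvalue towards $1$. It follows that $\|H\|$ never reaches $3M^5$ and that $H\succeq(1-q^{-1/4})I$ up to time $\tau_*$. Also $\|I-B(\tau_*)\|\le\nu^{-1}q^{-2}$. So if the good interval reaches $\tau_*$, then $\|I-N(\tau_*)\|\le2q^{-1/4}$.

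\emph{Step 3: decay after $\tau_*$.} Now \eqref{e:hat} gives $\Xi=Z_*^TZ_*+O_M(q^{-2})$, and $Z_*^TZ_*\succeq N/(2q)$. So $\Xi+\Xi^T\succeq I/(4q)$ while $N\succeq I/2$. By \eqref{e:N}, the matrix $\Omega=S^{1/2}(I-N)S^{1/2}\succeq0$ satisfies
\[
\Omega'=-\Omega S^{1/2}\Xi S^{1/2}-S^{1/2}\Xi^TS^{1/2}\Omega .
\]
Evaluating at a top eigenvector gives $\|\Omega\|'\le-\|\Omega\|/(4Mq)$ almost everywhere. Thus $N\succeq I/2$ persists, and
\[
\|I-N\|\le2M^2q^{-1/4}e^{-(\tau-\tau_*)/(4Mq)}\qquad(\tau\ge\tau_*).
\]
Together with $\|I-N\|\le1$ and $\ell\le1$, this gives $\int\|(I-\ul P)J\|\lesssim q\log q$. By \eqref{e:EF} and Lemma~\ref{l:track},
\[
\int\|\ul E\|\lesssim q\log q+\sqrt q\int\|\ul F\|\lesssim q\log q+q^{-2}\int\|\ul E\| .
\]
Absorbing the last term proves the first bound. Lemma~\ref{l:track} then gives the second.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{t:balance}]
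On a good interval, \eqref{e:tau} and \eqref{e:EF} give
\[
G'=-(\ul D\,\ul G+\ul G\,\ul D)+\mathcal E,\qquad\mathcal E=-\ul G\,\ul FS\ul Z^T-\ul ZS\ul F^T\ul G+2\ell\,U'^TU' .
\]
By Lemmas~\ref{l:var}, \ref{l:track} and \ref{l:align},
\[
\int\|\mathcal E\|\lesssim\sqrt q\int\|\ul F\|+q^{-2}\int\|\ul E\|+\int\|\ul D\|\lesssim1 .
\]
The diagonal entries therefore satisfy $G_{ii}=G_{ii}(0)-2w_i+O_M(1)$.

The off-diagonal part $X$ of $G$ solves $X'=-(\ul D\,\ul X+\ul X\,\ul D)$ up to a forcing term of norm at most $2\|\mathcal E\|$. The unforced equation does not increase the operator norm. For a flow, it multiplies $X$ on both sides by $e^{-\int D}$. For a step, it sends $X$ to the average of $(I-2\ell D)X$ and $X(I-2\ell D)$, and $\ell\|D\|\le1$. Hence $\|X\|\le\|X(0)\|+2\int\|\mathcal E\|\lesssim\sqrt q$, and
\begin{equation}\label{e:Gw}
G=qI-2\diag(w_i)+O_M(\sqrt q).
\end{equation}
Next, $R\le kM\|E\|^2\lesssim k\|E\|$, so
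\[
0\le d\cdot t-a=\int\ul R+\sum_iw_i\lesssim kq\log q+rq\lesssim d\log q .
\]
This is the claim about $t$. With Lemma~\ref{l:var}(ii) it gives $w_i=m_i+O_M(\log q)$, and \eqref{e:Gw} becomes the claim about $G$.

These estimates and $\|E\|\lesssim1$ show that all inequalities in \eqref{e:good} are strict on a good interval. They hold at time $0$ by regularity. By continuity, every interval $[0,\bar\tau]$ on which $\max_im_i\le(1/2-1/M)q$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:flow}]
(1) Here $m_i\le2M$ at all times. So Theorem~\ref{t:balance} applies on all of $[0,T)$, giving $T\lesssim\log q$ and $G=qI+O_M(\sqrt q)$. We have $\|U'\|+\|V'\|\lesssim\sqrt q(\|E\|+\|D\|)+s$, which is integrable in $\tau$ by Lemmas~\ref{l:var} and \ref{l:align}. Hence $(U,V)$ converges. Lemma~\ref{l:finite} gives the remaining claims.

(2) By Lemma~\ref{l:finite}, $s\to0$ and $\tilde R\to0$, so the limiting span contains $W$. Let $Y=(I-JJ^T)U$, with columns $y_i$. Then $s\dot Y=-Y(ZSZ^T+D)$, so
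\[
\frac{\dd}{\dd t}\|Y\|_F^2\le-\frac2s\sum_iD_i\|y_i\|^2 .
\]
Suppose that some $y_i$ has a nonzero limit. Then $D_i\|u_i\|^2/s$ is integrable over $[0,T)$, and $D_i\to0$ because $\tilde R\to0$. Integrating $\dot b_i+(1-D_i)=D_i\|u_i\|^2/s$ shows that both $\psi(0^+)$ and $T$ are finite. Since $\dot a\le d$, the value $\varphi(0^+)$ is finite too, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gd}]
On a good interval within the first $n$ steps we have $q\tau\le2M^2n$. So Lemma~\ref{l:var}(iii) gives
\[
m_i\le(2+q^{-1/2})\log(25M^2n)\le2\log n+O_M(\sqrt q)<(1/2-1/M)q .
\]
By continuity, the hypothesis of Theorem~\ref{t:balance} holds throughout these steps, and the lower bound follows.

For the upper bound, Lemma~\ref{l:var}(ii) gives $\ul b_i\le w_i+\gamma$ with a constant $\gamma\lesssim1$. Hence
\[
w_i'\ge\frac qM\,e^{-\ul b_i/2}\ge\frac qM\,e^{-(w_i+\gamma)/2},\qquad\text{so}\qquad w_i\ge2\log(q\tau)-O_M(1).
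\]
We have $\|U\|^2\le2q\lesssim d$, $\tilde R\lesssim d$, and $\|E\|,\|Z\|,\|D\|,s\lesssim1$. So every first or second partial derivative of $\tilde R$, and hence every entry of $s\nabla^2L$, is $O_M(d)$. There are at most $4d^2$ parameters, so $1/h_j=s_j\lambda_{\max}(\nabla^2L(\Theta_j))\lesssim d^3$. After $n$ steps we therefore have $n\lesssim d^3\tau$ and $w_i\ge2\log n-O_M(\log d)$. Now apply \eqref{e:Gw}.
\end{proof}

\appendix
\section{Deferred Proofs from Section~\ref{s:landscape}}\label{a:four}

\begin{proof}[Proof of Lemma~\ref{l:finite}]
The last claim is due to \citet{dai2019}. It follows from $L\ge\tilde R/(2s)+(d/2)\log s$, which forces $s\to0$ and, eventually, $\tilde R\le ds\log(1/s)$.

For the first claim, the loss is nonincreasing, so it suffices to show that it is unbounded below. Constants may depend on the trajectory. By \eqref{e:flow}, $D_i$ either equals $s/(s+\|u_i\|^2)$ or moves towards it. Hence
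\[
c\min_{[0,t]}s\le D_i(t)\le C .
\]
If $\inf s>0$, the trajectory stays in a compact subset of the domain, which contradicts $T<\infty$. So $\inf s=0$.

Suppose $r<d$. At the first time $s$ reaches a given level below $s(0)$, we have $\dot s\le0$. Then $\tilde R\le ds$ and $D_i\ge cs$, so $L\le C+\frac{d-r}2\log s$. This is unbounded below.

Suppose $r\ge d$, and consider the $\epsilon$-flow. Since $\log s$ is unbounded below on a finite interval, $\kappa=-\dot s/(2s)$ is unbounded above. By \eqref{e:flow},
\[
\tilde R/s=R/s+\sum_i(1-D_i)=d-\kappa s .
\]
At a time with $\kappa>0$, relabel so that $cs\le D_1\le\dots\le D_r\le1$. Keeping the first $d$ terms of the sum gives $D_d\ge\kappa s/d$. If $r>d$, keeping the first $d+1$ terms gives $D_{d+1}\ge1/(d+1)$. Hence $\prod_iD_i\ge c\kappa s^d$ and $L\le C-\frac12\log\kappa$.
\end{proof}

\section{Deferred Proofs from Section~\ref{s:bias}}\label{a:five}

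\begin{proof}[Proof of Lemma~\ref{l:gauss}]
For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem~II.13]{ds2001}. We apply this to $\sqrt r\,U(0)$, $\sqrt r\,U(0)^TJ$ and $\sqrt d\,Z(0)$.

If $r\ge2k$, take $x=\sqrt r/10$. Then the singular values of $U(0)$ lie within $1.1$ of $\sqrt q$, those of $J^TU(0)$ lie in $[0.19,1.81]$, and $\|Z(0)\|\le1.81/\sqrt q$. This gives regularity for $M\ge6$.

In general, $x=\sqrt{2\log(12/\delta)}$ gives every required bound except the lower bound on $\sigma_k(J^TU(0))$, with probability at least $1-\delta/2$. That singular value is at least $k^{-1/2}$ times the smallest distance from a row of $J^TU(0)$ to the span of the other rows. Each such distance stochastically dominates $|N(0,1/r)|$. So $\Pr[\sigma_k<y]\le k\sqrt{kr}\,y\le r^2y$, and we take $y=\delta/(2r^2)$.
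\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:duhamel}]
For $\zeta\in\mathbb C$, let $\Psi(\zeta)$ be the solution operator of $v'=-\zeta\ul G\,\ul v$ from time $\xi$ to time $\tau$. For gradient descent, $\xi$ is the time of an iterate, and $\Psi(\zeta)$ is a product of factors $I-\zeta\ell G_n$ with $0\le\ell\le h_n$. In all cases $\Psi$ is entire.

Let $\omega=1/(4M^2)$, and let $\mathcal C$ be the circle with diameter $[\lambda_{\min}(S)-\omega,\|S\|+\omega]$. On $\mathcal C$ we have $\operatorname{Re}\zeta\ge\omega$ and
\[
|1-y\zeta|\le1-y\omega\qquad\text{whenever }0\le y\|S\|\le2-1/M .
\]
Indeed, it suffices to check the two real points of $\mathcal C$, and $y(\|S\|+2\omega)\le2$. Since $G\succeq(q/M)I$, we get $\|\Psi(\zeta)\|\le e^{-\rho(\tau-\xi)}$ on $\mathcal C$. For flows this uses the bound on $\operatorname{Re}\zeta$, and for gradient descent it uses the display and \eqref{e:step}.

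When $f=0$, column $j$ of $F$ is multiplied by $\Psi(S_{jj})$. So Cauchy's formula gives
\[
F(\tau)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Psi(\zeta)F(\xi)(\zeta I-S)^{-1}\,\dd\zeta,\qquad\|F(\tau)\|\le\frac M\omega\,e^{-\rho(\tau-\xi)}\|F(\xi)\| .
\]
The lemma follows by variation of constants. For gradient descent, forcing accumulated during a step is propagated from the end of that step. This shift, and the shift from $\tau$ to $\ul\tau$, each cost a factor of at most $e$, because $\rho h\le1$.
\end{proof}

\end{document}
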